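# CAGC: A Sharp Bandwidth Threshold for Competitive Gradient Compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—When workers share an uplink budget in each iteration, DAGC divides it by data volume so as to minimize a worst-case bound. We ask whether workers can instead compete, on every gradient sequence, with the best division and the best messages in hindsight. Our benchmark is error feedback with one encoder that sees all workers and all future gradients, and picks an $R$-bit message per iteration from a given codebook. The cost is the squared compression error summed over workers and iterations. For bounded gradient sequences, we prove that separate workers who see only the past attain $O(\eta^{-11})$ times the benchmark error under a hard limit of $(1+\eta)R$ bits per iteration. This holds with high probability, up to a logarithmic number of extra bits per worker and an additive error set by the working precision. The threshold is sharp: the factor must grow as $\Omega(1/\eta)$, and it is unbounded at $R$ bits. Alternatively, constant-factor extra bandwidth gives $1+\eta$ times the benchmark error. For smooth convex Lipschitz losses, further bandwidth proportional to the stepsize extends both guarantees to a benchmark that trains its own model. The results are information-theoretic: the protocol is interactive, uses shared randomness and an uncharged downlink, and takes exponential time.**

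***Index Terms*—Distributed Machine Learning, Non-IID, Error Feedback, Budget Allocation, Competitive Analysis**

## I. Introduction

In Non-IID training, workers differ in how much they need to say. Lu et al. [1] therefore asked how a fixed amount of communication should be divided among them. They bounded the iteration count of distributed SGD with error feedback (D-EF-SGD) in terms of the compression ratios $\delta_i$ and training weights $p_i$. Minimizing the bound gave DAGC, in which $\delta_i$ is roughly proportional to $p_i^{2/3}$.

An allocation that minimizes an upper bound may still be far from the best one for a particular run. The best allocation can change in every iteration. It depends on how the workers' gradients are related, and on the future, since error feedback carries each decision forward. Sahu et al. [4] identified the total compression error as the quantity to minimize, but regarded its minimization under feedback as intractable. They solved a version in which the compressor's inputs do not depend on its earlier decisions.

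We keep the feedback and the per-iteration budget of [1], and compare with the optimum in hindsight. That optimum has two advantages over real workers: it sees everybody's gradients, and it sees the future. We show that an arbitrarily small fraction of extra bandwidth offsets both, up to a constant factor in error.

The following results concern bounded gradient sequences and interactive protocols with unlimited computation. Sec. IV gives the lower-order terms.

- We construct CAGC (competitive allocation for gradient compression). With $(1+\eta)R$ bits per iteration, its error is within a factor $O(\eta^{-11})$ of the $R$-bit optimum. The factor does not depend on the dimension, horizon, number of workers, data volumes or heterogeneity (**Theorem 1**).
- A variant attains the factor $1+\eta$ with $O(\eta^{-11})R$ bits (**Theorem 2**).
- For smooth convex Lipschitz losses, the optimum may follow its own training trajectory. The extra bandwidth is proportional to the stepsize (**Theorem 3**).
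- With $(1+\eta)R$ bits, a factor $\Omega(\min\{T,1/\eta\})$ is unavoidable over $T$ iterations. Shares fixed in advance among $n$ workers can require $\Omega(nR)$ bits (**Theorem 4**).

Sec. II defines the problem and Sec. III gives two hard instances. Sec. IV contains the theorems, the protocol and the proofs. Sec. V discusses earlier work.

## II. Preliminaries

**Distributed ML:** We minimize $f=\sum_{i=1}^n p_if_i$ on $\mathbb R^d$, where $p_i>0$ and $\sum_ip_i=1$. In iteration $t=1,\dots,T$, worker $i$ computes a stochastic gradient $g_t^i$ at $x_t$. Put

$$y_t^i=\sqrt{p_i}\sum_{l\le t}g_l^i,\qquad y_t=(y_t^1,\dots,y_t^n)\in\mathbb R^{nd},\qquad Pz=\sum_i\sqrt{p_i}\,z^i .$$

Norms are Euclidean, so $\|Pz\|\le\|z\|$. The server forms an estimate $\hat y_t$ and sets $x_{t+1}=x_1-\gamma P\hat y_t$. We set $y_0=\hat y_0=0$. In D-EF-SGD, $\hat y_t^i/\sqrt{p_i}$ is the sum of worker $i$'s messages, and $(y_t^i-\hat y_t^i)/\sqrt{p_i}$ is its error memory.

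**Total error:** Write $e_t=y_t-\hat y_t$ and $\mathcal E=\sum_{t=1}^T\|e_t\|^2$. This is the quantity through which compression enters the standard analysis [1], [3]. Suppose $f$ is $L$-smooth, $\gamma\le1/(2L)$, and the workers' gradients are conditionally independent and unbiased with variance at most $\sigma^2$. The virtual iterate $x_1-\gamma Py_t$ is within $\gamma\|e_t\|$ of $x_{t+1}$, and the descent lemma applied to it gives

$$\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|^2\le\frac{4(f(x_1)-f^*)}{\gamma T}+2\gamma L\sigma^2\sum_ip_i^2+\frac{2\gamma^2L^2}{T}\,\mathbb E\mathcal E. \tag{1}$$

**Protocols:** In iteration $t$, worker $i$ knows $y_1^i,\dots,y_t^i$. Workers send bits in turn, and the server relays them to everyone. Earlier bits and shared random coins determine who speaks next, when the iteration ends, and the estimate $\hat y_t$. As in [1], only uploads are charged. The budget limits the workers' combined upload in *every* iteration.

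**The benchmark:** Fix known nonempty codebooks $\mathcal M_t\subset\mathbb R^{nd}$ with $|\mathcal M_t|\le2^R$, and define

$$\mathrm{OPT}=\min_{m_1\in\mathcal M_1,\dots,m_T\in\mathcal M_T}\ \sum_{t=1}^T\Big\|y_t-\sum_{l\le t}m_l\Big\|^2. \tag{2}$$

For example, the constraint $\sum_i\delta_i=n\bar\delta$ of [1] permits $K=nd\bar\delta$ entries per iteration. With $w$-bit values, all such messages fit in a codebook with $R=\log_2\binom{nd}{K}+Kw$. Then OPT is at most the error that DAGC, uniform Top-$\delta$, or any adaptive choice of ratios would incur on the same gradients.

Quantized and finite-precision low-rank messages are covered in the same way. A union of $k$ codebooks adds at most $\log_2k$ to $R$. A codeword may also describe several workers jointly, for instance through class gradients that they share under label skew.

## III. Motivating Examples

**An unknown active worker:** Let $T=1$. The codebook consists of the vectors that lie in $\{\pm1\}^d$ on one worker and vanish on the others, so $R=d+\log_2n$. If $y_1$ is a codeword, then $\mathrm{OPT}=0$. A rule that fixes shares from data volumes must give a large share to every worker, since any of them may be the active one.

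**Signs that arrive late:** Let $n=1$, and split $d=RT$ coordinates into $T$ blocks of size $R$. Let $\mathcal M_1$ be $\{\pm1\}^R$ on block 1. For $t\ge2$, let $\mathcal M_t$ be $\{\pm\sqrt T\}^R$ on block $t$. Draw independent uniform codewords $m_t$, and put

$$y_1=0,\qquad y_t=m_1+\dots+m_t\quad(t\ge2).$$

The benchmark sends $m_1$ one step early, so $\mathrm{OPT}\le R$. An online worker falls $R$ bits behind and can catch up only with spare bandwidth.

A protocol must therefore allocate adaptively and tolerate a backlog. The main difficulty is to keep an old backlog from delaying newer and much larger updates.

## IV. Theoretical Analysis

### A. Regularity assumptions

We assume $\|y_t\|\le\Lambda$ for a known $\Lambda$. If all gradients have norm at most $G$, then $\Lambda=TG$ works. Otherwise $y_t$ is arbitrary. It may depend on all earlier messages and coins, but not on coins yet to be drawn.

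Fix a precision $0<\tau\le\Lambda/2$ and a failure probability $\beta\in(0,1)$, and put

$$R_0=n\log_2(\Lambda/\tau)+\log_2(T/\beta).$$

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### B. Total error of CAGC

**Theorem 1** (Almost the same bandwidth). For all codebooks and every $\eta\in(0,1]$, there is a protocol that uploads at most

$$(1+\eta)R+O(\eta^{-4}R_0)$$

bits in every iteration and, with probability at least $1-\beta$, satisfies

$$\mathcal E\le O(\eta^{-11})\,\mathrm{OPT}+2\tau^2T .$$

**Theorem 2** (Almost the same error). In the same setting, $O(\eta^{-11}(R+R_0))$ bits per iteration suffice for $\mathcal E\le(1+\eta)\,\mathrm{OPT}+2\tau^2T$ with probability at least $1-\beta$.

These theorems evaluate OPT on the gradients that the protocol encounters. A competing compressor would move the model elsewhere and meet different gradients. To account for this, fix minibatch losses $F_t^i$, so that $g_t^i=\nabla F_t^i(x_t)$. A codeword sequence defines its own iterates by $x'_1=x_1$ and $x'_{t+1}=x_1-\gamma P\sum_{l\le t}m_l$, and hence its own cumulative gradients $y'_t$. Let $\mathrm{OPT}_{\rm run}$ be the minimum of $\sum_t\|y'_t-\sum_{l\le t}m_l\|^2$ over codeword sequences.

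**Theorem 3** (Comparison with other training runs). Let every $F_t^i$ be convex, $L$-smooth and $G$-Lipschitz. Let $\gamma\le1/L$, $\Lambda=TG$ and $\eta\le1/2$. Let $C\ge1$ be the factor multiplying OPT in Theorem 1 or Theorem 2, and put $K'=\lceil6\sqrt C\,\gamma Lnd/\eta\rceil$. Allow the budget of that theorem with $R$ replaced by

$$R+O\big(K'\log(2nd\log_2(\Lambda/\tau))\big).$$

Then there is a protocol that, with probability at least $1-\beta$, satisfies

$$\sqrt{\mathcal E}\le\frac{1+\eta}{1-\eta}\sqrt{C\cdot\mathrm{OPT}_{\rm run}}+5\tau\sqrt{CT}.$$

### C. The necessary bandwidth

**Theorem 4** (Lower bounds).

(a) In the second example of Sec. III, every protocol with at most $(1+\eta)R$ bits per iteration has

$$\mathbb E\mathcal E\ge\frac R8\min\Big\{T-1,\Big\lfloor\frac1{2\eta}\Big\rfloor\Big\},$$

although $\mathrm{OPT}\le R$. For $\eta=0$ the minimum is $T-1$.

(b) In the first example, suppose worker $i$ may send at most $b_i$ bits, where the $b_i$ are fixed in advance and $\sum_ib_i\le nd/2$. Then some input has $\mathrm{OPT}=0$ and $\mathbb E\mathcal E\ge d/4$.

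### D. Analysis of the bounds

In Theorem 4(a), we can take $\Lambda=T\sqrt R$ and $\tau=1$. As $R\to\infty$, both $R_0$ and $\tau^2T$ are $o(R)$. Thus, in the regime $R_0=o(R)$, a constant error factor is attainable at every fixed bandwidth factor above 1, and is not attainable at $1+o(1)$. In particular, the two factors cannot both tend to 1.

Our protocols always have $\|e_t\|\le2\Lambda$. Choosing $\beta=\tau^2/(4\Lambda^2)$ in Theorem 1 or 2 therefore gives $\mathbb E\mathcal E\le C\,\mathbb E\,\mathrm{OPT}+3\tau^2T$, which can be inserted in (1).

The convex stepsize condition of [1] implies $\gamma L\le\bar\delta/14$, by Cauchy–Schwarz. In that range, $K'$ is at most an $\eta$-dependent multiple of the number $K$ of entries that DAGC sends. It decreases to 1 as $\gamma\to0$.

### E. CAGC

Set $\varepsilon=1/\lceil100/\eta\rceil$ and $H=1/(2\varepsilon^2)$. Define error levels $\rho_j=\tau(1+\varepsilon)^j$, and let $J$ be the least integer with $\rho_J\ge\Lambda$. Thus $J=O(\varepsilon^{-1}\log(\Lambda/\tau))$. Each iteration makes at most

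$$Q=\Big\lceil\max\Big\{\frac{R\ln2}{(1-20\varepsilon)H},\ \frac{nJ}{\varepsilon},\ \ln\frac{4T^2}{\beta}\Big\}\Big\rceil \tag{3}$$

queries. The protocol has four components.

**Tests.** A test has parameters $a\ge100$, $c\in(0,1)$ and $\vartheta$. Put $N=\lceil e^{(a^2+3a)/2}\rceil$. To test a point $v\in\mathbb R^d$ at radius $r$, use shared coins to draw independent centered Gaussian fields $W_1,\dots,W_N$ on $\mathbb R^d$. Their covariance is the Gaussian kernel $c^{\|z-z'\|^2/r^2}$.

The worker sends the first $k$ with $W_k(v)\in[a,a+1]$, or $k=1$ if there is none. The result is the set $S=\{z:W_k(z)\ge\vartheta\}$. CAGC uses test A below, and Theorem 2 uses test B. The last three columns appear in Lemma 1.

| Test | $a$ | $c$ | $\vartheta$ | $\mu$ | $H_1$ | $H_2$ |
|---|---|---|---|---|---|---|
| A | $1/\varepsilon$ | $\varepsilon$ | $a-1$ | $\varepsilon^2$ | $(1-6\varepsilon)H$ | $H/\varepsilon$ |
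| B | $4\varepsilon^{-4}$ | $1/e$ | $(1+\varepsilon)a/e$ | $1-\varepsilon$ | $\varepsilon^{-6}/2$ | $\varepsilon^{-6}/2$ |

**Candidates.** A candidate is a tuple $(s;m_{s+1},\dots,m_T)$ with $m_l\in\mathcal M_l$. Candidates carry weights. Let $Z_0=1$, and let $Z_s$ be the total weight at the end of iteration $s\ge1$. The candidates with first entry $s$ are created at the start of iteration $s+1$, with equal weights summing to $Z_s$.

**Queries.** In iteration $t$, Query$(i,u,r)$ has *target* $v=y_t^i-y_u^i$, where $u<t$. A candidate is *active* if $s\le u$, and then it *predicts* $\sum_{l=u+1}^tm_l^i$. Let $\pi$ be the distribution of predictions under the normalized weights of the active candidates. Draw $N$ independent samples from $\pi$ with shared coins.

- If a sample is within $r$ of $v$, worker $i$ sends its index. The query is *answered* by that sample.
- Otherwise, worker $i$ tests $v$ at radius $r$. Every active candidate whose prediction lies in $S$ has its weight multiplied by $e^{H_1}$.

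With one bit to distinguish the cases, a query costs $1+\lceil\log_2N\rceil$ bits.

**Anchors.** Each iteration ends with a public level $\lambda_t\in\{1,\dots,J\}$. Let $\mathcal G_j=\{l\ge1:\lambda_l\le j-1\}$. The anchor $u_j(t)$ is the largest $u\in[1,t-1]$ such that

$$|\mathcal G_j\cap[u,t-1]|\ge\varepsilon(t-u), \tag{4}$$

or $0$ if there is none. All time intervals consist of integers.

**Algorithm 1: CAGC, iteration $t$**

1. Create the candidates with $s=t-1$. Set $\hat y_t=0$ and $\lambda_t=J$.
2. For $j=J-1,\dots,1$, run *stage $j$* below. Abandon this loop as soon as the iteration would need a $(Q+1)$-st query.
   - Put $u=u_j(t)$.
   - For each worker $i$ in turn, run Query$(i,u,\varepsilon\rho_{j-1}\sqrt{q/Q})$ for $q=1,2,\dots$ until one is answered. Call the answer $z^i$.
   - Once all workers have answered, set $\hat y_t=\hat y_u+(z^1,\dots,z^n)$ and $\lambda_t=j$.
3. Set $x_{t+1}=x_1-\gamma P\hat y_t$.

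No shares are assigned in advance. A worker keeps the channel while its target is poorly predicted from what everyone has already sent. Subtracting $y_u^i$ removes the older backlog from the target, and (4) prevents any one anchor from being used too often.

### F. Proof of Theorem 1

**Lemma 1.** Fix $v,z\in\mathbb R^d$ and use either test. If $\|z-v\|>r$, then $\Pr(z\in S)\le e^{-H_1}$. If $\|z-v\|\le\mu r$, then $\Pr(z\notin S)\le e^{-H_2}$.

*Proof.* Each index qualifies with probability $p\ge e^{-(a+1)^2/2}/\sqrt{2\pi}$. Since $Np\ge e^{(a-1)/2}/\sqrt{2\pi}\ge a^3$, the probability that none qualifies is at most $e^{-a^3}$.

Suppose one qualifies, and condition on $W_1(v),\dots,W_N(v)$. Then $W_k(z)$ is normal with mean $\kappa W_k(v)$ and variance $1-\kappa^2$, where $\kappa=c^{\|z-v\|^2/r^2}$. We use the standard normal tail bound $\frac12e^{-x^2/2}$.

For test A, a far point has mean at most $\varepsilon(a+1)\le2$. It lies in $S$ with probability at most $\frac12e^{-(a-3)^2/2}\le\frac12e^{-H_1}$. A near point has $1-\kappa\le\varepsilon^4\ln(1/\varepsilon)\le\varepsilon^3/20$. Its mean is at least $a-\frac12$ and its variance is at most $\varepsilon^3/10$. It lies outside $S$ with probability at most $\frac12e^{-5a^3/4}\le\frac12e^{-H_2}$.

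For test B, the mean is at most $(a+1)/e$ for a far point and at least $(1+2\varepsilon-\varepsilon^2)a/e$ for a near point. Each is on the correct side of $\vartheta$ by at least $\varepsilon a/4$. Both error probabilities are at most $\frac12e^{-\varepsilon^2a^2/32}=\frac12e^{-\varepsilon^{-6}/2}$.

In every case, adding $e^{-a^3}$ gives the stated bound. ∎

Fix $0\le s<t\le T$ and a string $m=(m_{s+1},\dots,m_t)$ of codewords. The candidates that start at $s$ and extend $m$ behave identically through iteration $t$. Call a query in iterations $s+1,\dots,t$ *useful for $(s,m)$* if it is unanswered, these candidates are active, and their prediction is within $\mu r$ of the target.

**Lemma 2.** Suppose each iteration has at most $Q$ queries, where $Q\ge\ln(4T^2/\beta)$. With probability at least $1-\beta$, simultaneously for all $s,t,m$, the number of useful queries is at most

$$\Big(\frac1{H_1}+\frac1{H_2}\Big)(R\ln2+3Q)(t-s). \tag{5}$$

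*Proof.* Condition on everything before a query, and let $\omega$ be the $\pi$-mass within $r$ of the target. By Lemma 1 and $N\ge e^{H_1}$,

$$\mathbb E[\mathbf 1_{\rm unanswered}\,\pi(S)]\le\omega(1-\omega)^N+e^{-H_1}\le\frac1N+e^{-H_1}\le2e^{-H_1}.$$

So a query multiplies the total weight by at most 3 in conditional expectation. Creating candidates at most doubles it. Hence $\mathbb E[Z_t/Z_s]\le(2\cdot3^Q)^{t-s}$. By Markov's inequality and a union bound, with probability at least $1-\beta/2$,

$$Z_t/Z_s\le(2\cdot3^Q)^{t-s}\,2T^2/\beta\quad\text{for all }s<t .$$

Call a useful query a *hit* if the prediction lies in $S$, and a *miss* otherwise. The candidates extending $(s,m)$ start with total weight at least $2^{-R(t-s)}Z_s$. Each hit multiplies this weight by $e^{H_1}$, weights never decrease, and the final weight is at most $Z_t$. Therefore

$$H_1\cdot\#\text{hits}\le(t-s)\big((R+1)\ln2+Q\ln3\big)+\ln(2T^2/\beta).$$

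For fixed $(s,m)$, each query is a miss with conditional probability at most $e^{-H_2}$. Thus $\mathbb E\,e^{H_2\#\text{misses}}\le2^{Q(t-s)}$. Apply Markov's inequality and a union bound over the at most $T^2$ intervals and their at most $2^{R(t-s)}$ strings. With probability at least $1-\beta/2$, all of them satisfy

$$H_2\cdot\#\text{misses}\le(t-s)(R+Q)\ln2+\ln(2T^2/\beta).$$

The right sides of the last two displays are at most $(R\ln2+3Q)(t-s)$. ∎

Because Lemma 2 holds for all strings at once, it applies to a string chosen after the run.

**Lemma 3.** The anchors have the following properties.

1. $u_j(t)\in\mathcal G_j\cup\{0\}$, and $u_j(t)$ is nondecreasing in $j$.
2. For fixed $j$, each $u\ge1$ equals $u_j(t)$ for at most $1/\varepsilon$ values of $t$.
3. For fixed $j$, any two windows $(u_j(t),t]$ are nested or disjoint.
4. If $t\notin\mathcal G_j$, at most an $\varepsilon$ fraction of $(u_j(t),t]$ lies in $\mathcal G_j$.

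*Proof.* Define the integer $\psi(t)=t-\varepsilon^{-1}|\mathcal G_j\cap[1,t-1]|$. Condition (4) says $\psi(u)\ge\psi(t)$. Writing $u=u_j(t)$, maximality gives

$$\psi(l)<\psi(t)\quad\text{for }u<l<t. \tag{6}$$

If $u\ge1$ and $u\notin\mathcal G_j$, then $\psi(u+1)=\psi(u)+1>\psi(t)$. This is impossible when $u+1=t$ and contradicts (6) otherwise. Monotonicity follows from $\mathcal G_j\subseteq\mathcal G_{j+1}$. This proves 1.

By (6), the times with a common anchor $u\ge1$ have distinct values of $\psi$, all in $[\psi(u+1),\psi(u)]$. This interval contains $1/\varepsilon$ integers, which proves 2.

If $u<l<t$, then $u_j(l)\ge u$. This is trivial for $u=0$, and otherwise follows from $\psi(u)\ge\psi(t)>\psi(l)$. This proves 3.

Property 4 is trivial if $t=u+1$. Otherwise it follows from (6) with $l=u+1$. ∎

We now prove the theorem in four steps.

*Step 1: budget and accuracy.* For test A, $(a^2+3a)/2=(1+3\varepsilon)H$ and $\varepsilon H\ge50$. A query therefore costs at most $(1+4\varepsilon)H/\ln2$ bits. By (3), an iteration costs at most

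$$\frac{1+4\varepsilon}{1-20\varepsilon}R+O(\varepsilon^{-4}R_0)\le(1+30\varepsilon)R+O(\varepsilon^{-4}R_0).$$

Next, by induction on $t$,

$$\|e_t\|\le\rho_{\lambda_t}. \tag{7}$$

This holds at line 1 because $\rho_J\ge\Lambda$. Suppose stage $j$ is completed, with $q_i$ queries to worker $i$. Since $\sum_iq_i\le Q$, the answers satisfy $\|y_t-y_u-z\|\le\varepsilon\rho_{j-1}$. By Lemma 3(1), $\|e_u\|\le\rho_{j-1}$. The new error is thus at most $\rho_j$.

From now on, assume the event of Lemma 2. We have $1/H_1+1/H_2\le(1+8\varepsilon)/H$ and $R\ln2+3Q\le(1-19\varepsilon)HQ$. So (5) is at most

$$(1-11\varepsilon)Q(t-s). \tag{8}$$

*Step 2: an iteration with large error makes mostly useful queries.* Let $m^*$ attain (2), and put $e_t^*=y_t-\sum_{l\le t}m_l^*$, so that $e_0^*=0$. Let $B_j=\{t:\lambda_t>j\}$. Then $|B_0|=T$, and $B_{j-1}$ is the complement of $\mathcal G_j$.

For $1\le j<J$ and $k\ge0$, define

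$$\theta_{j,k}^2=\tfrac18\varepsilon^8\rho_{j-1}^2(1+\varepsilon)^k .$$

Let $D_j$ be the set of times $t$ such that, for some $0\le k<J-j$, either $\|e_t^*\|$ or $\|e^*_{u_{j+k}(t)}\|$ exceeds $\theta_{j,k}$.

Take $t\in B_j\setminus D_j$. Stage $j$ was not completed, so iteration $t$ made exactly $Q$ queries, all in stages $j+k$ with $k\ge0$. At most $nJ\le\varepsilon Q$ of them were answered.

In stage $j+k$, with anchor $u$, the prediction of $m^*$ differs from worker $i$'s target by $\nu_i=\|(e_t^*-e_u^*)^i\|$. It fails to be within $\mu r$ of the target only if

$$q<Q\nu_i^2/(\varepsilon^6\rho_{j+k-1}^2).$$

Since $\sum_i\nu_i^2\le4\theta_{j,k}^2$, the number of such queries over all workers and stages is at most

$$Q\sum_{k\ge0}\frac{4\theta_{j,k}^2}{\varepsilon^6\rho_{j+k-1}^2}=\frac{\varepsilon^2Q}{2}\sum_{k\ge0}(1+\varepsilon)^{-k}\le\varepsilon Q .$$

All anchors used in this iteration are at least $u_j(t)$, by Lemma 3(1). Hence at least $(1-2\varepsilon)Q$ of its queries are useful for the string taken from $m^*$ with any start $s\le u_j(t)$.

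*Step 3: comparing adjacent levels.* Consider the maximal windows among $(u_j(t),t]$ for $t\in B_j$. By Lemma 3(3), they are disjoint and contain all the others. By Lemma 3(4), their total length is at most $|B_{j-1}|/(1-\varepsilon)$. Apply (8) to the restriction of $m^*$ to each maximal window. With Step 2, this gives

$$(1-2\varepsilon)|B_j\setminus D_j|\le\frac{1-11\varepsilon}{1-\varepsilon}|B_{j-1}|,$$

and so

$$|B_j|\le(1-8\varepsilon)|B_{j-1}|+|D_j|. \tag{9}$$

*Step 4: summing over levels.* Put $\Sigma=\sum_{j=0}^{J-1}\rho_j^2|B_j|$ and $\Gamma=\sum_{j=1}^{J-1}\rho_j^2|D_j|$. Since $(1-8\varepsilon)(1+\varepsilon)^2\le1-6\varepsilon$, inequality (9) gives $6\varepsilon\Sigma\le\tau^2T+\Gamma$. By (7),

$$\mathcal E\le\tau^2T+\sum_{j=0}^{J-1}(\rho_{j+1}^2-\rho_j^2)|B_j|\le\tau^2T+3\varepsilon\Sigma\le\tfrac32\tau^2T+\tfrac12\Gamma .$$

It remains to bound $\Gamma$. Lemma 3(2) and $e_0^*=0$ give

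$$|D_j|\le(1+1/\varepsilon)\sum_{k\ge0}\big|\{l:\|e_l^*\|>\theta_{j,k}\}\big| .$$

For any $Y\ge0$, the geometric sum of $\rho_j^2$ over those $j$ with $\rho_{j-1}^2<Y$ is at most $Y/\varepsilon$. Use this with $Y=8\varepsilon^{-8}(1+\varepsilon)^{-k}\|e_l^*\|^2$, and sum over $k$ and $l$:

$$\Gamma\le\frac{1+\varepsilon}{\varepsilon}\cdot8\varepsilon^{-9}\cdot\frac{1+\varepsilon}{\varepsilon}\,\mathrm{OPT}\le10\varepsilon^{-11}\,\mathrm{OPT}.$$

Thus $\mathcal E\le5\varepsilon^{-11}\mathrm{OPT}+2\tau^2T$. ∎

### G. Proof of Theorems 2 and 3

*Proof of Theorem 2.* Modify Algorithm 1 as follows.

- Use test B and no anchors. The target is $y_t^i$. Every existing candidate is active and predicts $\hat y_s^i+\sum_{l=s+1}^tm_l^i$.
- Put $Q'=\lceil\max\{R,\,2nJ/\varepsilon,\,\ln(4T^2/\beta)\}\rceil$ and $Q=2Q'/\varepsilon$. Abandon the stage loop when a stage would exceed $Q'$ queries or the iteration would exceed $Q$.
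- Stage $j$ uses radii $\rho_j\sqrt{q/Q'}$. On completion, it sets $\hat y_t=z$ and $\lambda_t=j$.

A query costs $O(\varepsilon^{-8})$ bits, which gives the stated budget. Inequality (7) still holds. The proof of Lemma 2 also applies unchanged, since a prediction depends only on the past and on $(s,m_{s+1},\dots,m_t)$. On its event, (5) is at most $16\varepsilon^6Q(t-s)\le\varepsilon^4Q'(t-s)$.

Define $m^*$, $e^*$ and $B_j$ as before. Fix $1\le j<J$, and let

$$U_j=\{t:\rho_{\lambda_t}>\varepsilon\rho_j\ \text{ or }\ \|e_t^*\|>\varepsilon\rho_j\}\supseteq B_j .$$

Let $(s,t']$ be a maximal interval in $U_j$. Then $s=0$ or $s\notin U_j$, so $\|\hat y_s-\sum_{l\le s}m_l^*\|\le2\varepsilon\rho_j$.

Take $t\in B_j\cap(s,t']$ with $\|e_t^*\|\le(1-4\varepsilon)\rho_j$. The candidate following $m^*$ from $s$ predicts $y_t$ within $(1-2\varepsilon)\rho_j\le(1-\varepsilon)^2\rho_j$. As in Step 2, its prediction is farther than $\mu r$ from the target in at most $(1-\varepsilon)^2(1+\varepsilon)^{-2k}Q'$ queries of stage $j+k$. These numbers sum to at most $Q'/(2\varepsilon)$. At most $\varepsilon Q'/2$ queries are answered.

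Whichever limit stopped iteration $t$, it therefore made at least $\varepsilon Q'$ useful queries. Summing over the intervals gives

$$|B_j|\le\big|\{t:\|e_t^*\|>(1-4\varepsilon)\rho_j\}\big|+\varepsilon^3|U_j| .$$

Multiply by $\rho_j^2-\rho_{j-1}^2$ and sum over $j$, using $\sum_j(\rho_j^2-\rho_{j-1}^2)\mathbf 1[x>\rho_j]\le x^2$. With $V=\sum_t\rho_{\lambda_t}^2\ge\mathcal E$, we get

$$\frac V{(1+\varepsilon)^2}-\tau^2T\le\frac{\mathrm{OPT}}{(1-4\varepsilon)^2}+\varepsilon(V+\mathrm{OPT}).$$

Since $\varepsilon\le1/100$, this yields $V\le(1+14\varepsilon)\mathrm{OPT}+2\tau^2T$. ∎

*Proof of Theorem 3.* We enlarge the codebooks so that they can also describe the drift between two runs.

Define a *reduction* of $z\in\mathbb R^{nd}$ as follows. If $\|z\|\le\tau$, do nothing. Otherwise, take an entry of largest magnitude. Move it toward zero by the largest number $2^l\tau/\sqrt{nd}$, with integer $l\ge0$, that does not exceed its magnitude. This at least halves the entry, so it multiplies $\|z\|^2$ by at most $1-3/(4nd)$. After $K'$ reductions, the norm is at most $\max\{\tau,\chi\|z\|\}$, where $\chi=e^{-3K'/(8nd)}$.

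Let $\mathcal N$ be the set of vectors that $K'$ reductions can subtract from some $z$ with $\|z\|\le2\Lambda$. Counting positions, signs and exponents gives $\log|\mathcal N|=O(K'\log(2nd\log_2(\Lambda/\tau)))$. Run the protocol with codebooks $\mathcal M_t+\mathcal N$, and let $\mathrm{OPT}^+$ denote (2) for them.

For a sequence $z$, write $\|z\|_T=(\sum_t\|z_t\|^2)^{1/2}$. Take a run attaining $\mathrm{OPT}_{\rm run}$, with errors $e'_t=y'_t-\sum_{l\le t}m_l$. Put

$$w_t^i=\sqrt{p_i}\big(\nabla F_t^i(x_t)-\nabla F_t^i(x'_t)\big),\qquad \xi_t=\sum_{l\le t}Pw_l .$$

Then $x_t-x'_t=-\gamma\xi_{t-1}+\gamma P(e_{t-1}-e'_{t-1})$. Co-coercivity of the gradients gives $\|w_t\|^2\le L\langle Pw_t,x_t-x'_t\rangle$. Also,

$$-\sum_t\langle Pw_t,\xi_{t-1}\rangle=\tfrac12\|Pw\|_T^2-\tfrac12\|\xi_T\|^2\le\tfrac12\|w\|_T^2 .$$

Summing over $t$, and using $\gamma L\le1$ and Cauchy–Schwarz, we obtain

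$$\|w\|_T\le2\gamma L(\|e\|_T+\|e'\|_T). \tag{10}$$

Set $b_0=0$, and let $b_t$ result from $K'$ reductions of $b_{t-1}+w_t$. Reductions do not increase norms and $\|w_t\|\le2G$, so the subtracted vectors lie in $\mathcal N$. Adding them to the $m_t$ gives a codeword sequence whose error on $y_t$ is $e'_t+b_t$. Moreover,

$$(\|b_t\|-\tau)_+\le\chi\big((\|b_{t-1}\|-\tau)_++\|w_t\|\big).$$

Since $\chi/(1-\chi)\le8nd/(3K')$, inequality (10) and the choice of $K'$ give

$$\sqrt{\mathrm{OPT}^+}\le\|e'\|_T+\tau\sqrt T+\frac{\eta}{\sqrt C}\big(\|e\|_T+\|e'\|_T\big).$$

With probability at least $1-\beta$, we have $\|e\|_T\le\sqrt{C\cdot\mathrm{OPT}^+}+\tau\sqrt{2T}$. Therefore

$$(1-\eta)\|e\|_T\le(\sqrt C+\eta)\|e'\|_T+(\sqrt C+\sqrt2)\tau\sqrt T .$$

The claim follows from $C\ge1$ and $\eta\le1/2$. ∎

### H. Proof of Theorem 4

Consider a vector with entries $A_k\sigma_k$, where $A_k>0$ and the $\sigma_k$ are independent uniform signs. Suppose that, given the messages and coins, the signs retain at least $h$ bits of entropy. Let $\Delta_k$ be the mean squared error of the server's estimate of entry $k$.

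The binary entropy of a probability $p$ is at most $2\sqrt{p(1-p)}$. By Jensen's inequality, the conditional entropy of $\sigma_k$ is thus at most $\sqrt{\Delta_k}/A_k$. Subadditivity and Cauchy–Schwarz give

$$\sum_k\Delta_k\ge h^2\Big/\sum_kA_k^{-2}. \tag{11}$$

(a) Given the coins, the messages of iteration 1 are constant, because $y_1=0$. Let $2\le t\le T$ with $\eta(t-1)\le1/2$. The messages through iteration $t$ carry at most $(t-1)(1+\eta)R\le tR-R/2$ bits about the $tR$ signs of $y_t$. Apply (11) with $h=R/2$ and $\sum_kA_k^{-2}\le2R$ to get $\mathbb E\|e_t\|^2\ge R/8$. Summing over these $t$ proves (a).

(b) Some worker has $b_i\le d/2$. Give it uniform signs and give the others zero. The other workers' messages are determined by earlier bits and the coins, so the transcript carries at most $d/2$ bits about the signs. By (11), the average error is at least $d/4$. Some input therefore has expected error at least $d/4$. ∎

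## V. Related Works

**Allocation and error feedback:** DAGC [1] and its extension to threshold compressors [2] optimize convergence bounds. Dubey and Huo [7] derive optimal bit allocations for a distillation model. Worst-case rates and lower bounds under contractive compression appear in [3], [5], [6]. The closest objective to ours is the total error of Sahu et al. [4]. Their optimality result has a budget for the whole run and a fixed sequence of compressor inputs. Theorems 1–3 have a budget in every iteration and retain the feedback.

**Sequential coding and tracking:** Linder and Lugosi [8] and Weissman and Merhav [9] compete on individual sequences with reference schemes that themselves have zero or limited delay. Our reference encoder has unlimited lookahead and sees all workers. Borkar et al. [10] exhibit a gap between causal and noncausal coding. Slepian and Wolf [11] showed that separate encoders need no extra sum rate in lossless block coding. Theorem 1 is a lossy, zero-delay counterpart for individual sequences, at a constant-factor cost in error. Competitive tracking with a charge per update, rather than per bit, is studied in [12]–[14].

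**Techniques:** Several ingredients are borrowed.

- Comparison with a slightly weaker offline optimum is resource augmentation [15]. Favoring recent arrivals is familiar from scheduling [16].
- Our tests are Gaussian locality-sensitive filters composed with a kernel embedding, as in [17].
- The candidates are specialists [18] started at every time step [19]. Sampling and reweighting follows Clarkson [20].
- Inequality (9) is a good-$\lambda$ inequality in the sense of [21].

The step specific to this problem is to test increments from the anchors (4). An earlier error then enters the next estimate with coefficient exactly 1. Adjacent levels can therefore differ by only $1+\varepsilon$, which is why a bandwidth surplus of order $\varepsilon$ suffices.

## VI. Conclusion

For bounded gradients and budgets large compared with $R_0$, separate online workers can come within a constant factor of the best error-feedback compression in hindsight with any fixed fraction of extra bandwidth. Without that surplus they cannot, and shares fixed by data volume can lose a further factor of order $n$ in bandwidth.

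CAGC is not a practical compressor. It maintains exponentially many candidates, uses many exchanges per iteration, and has large constants. Like the analysis in [1], our error measure gives no credit for cancellation between different workers' errors. It remains open whether sparse codebooks admit an efficient protocol with the same threshold, and where the optimal factor lies between $\Omega(\eta^{-1})$ and $O(\eta^{-11})$.
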